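\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Convergence Exponents for Smooth non-Holonomic Path-Following on $\mathbb{R}^{3}$ under Generic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
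In this paper we ask how fast a smooth guiding vector field can converge to a loop $\cP\subset\R^3$ transverse to a constraint $\beta=0$, when all nearby trajectories must circulate along $\cP$. For generic $\beta$, the best exponent $\gamma$ in $\dist=O(t^{-\gamma})$ is $1/2$ if $\beta\wedge d\beta$ has no zero on $\cP$, which is the case treated by Lin and Yao, and it is $1/4$ otherwise. This loss is caused by smoothness, since Lipschitz fields reach every exponent below $1/2$. If $\beta\wedge d\beta$ vanishes on $\cP$ only at Martinet points, without changing sign and to highest order $k\ge2$, the best exponent is $k/(4k-2)$. The lower bounds on the distance hold for each individual trajectory, and they assume neither stability nor a Lyapunov function.
\end{abstract}

\section{Introduction: Speed of Constrained Path-Following in $\R^3$}

\subsection{Background and Basic Settings}

A guiding vector field steers a robot towards a prescribed path and then along it. When all velocities are available, the two tasks can be designed separately, and the distance to a regular closed path can be made to decay exponentially \cite{Goncalves,YaoCao}. Lin and Yao \cite{LinYao} considered a robot in $\R^3$ whose velocity must lie in the kernel of a $1$-form $\beta$, together with a loop $\cP$ transverse to that kernel. Such a robot cannot travel on $\cP$. They showed that, if $\beta\wedge d\beta\neq0$, a smooth vector field can nevertheless make all nearby trajectories approach $\cP$ and travel around it infinitely often. The trajectories spiral about $\cP$ and advance by the holonomy of $\ker\beta$. The holonomy of a small turn is small, so the two tasks now compete. The subject of this paper is the resulting limit on the speed of convergence.

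Related limits are known for other problems. A driftless non-holonomic system cannot be stabilized at a point by smooth static feedback \cite{Brockett}, and exponential stabilization by time-periodic feedback requires non-smooth laws \cite{MM}. Topological obstructions to stabilizing larger sets are given in \cite{Kvalheim}, and stabilization at a point by feedback with a singular set is studied in \cite{RT}. There is also a theory of the cost of approximating a non-admissible curve by a single admissible motion \cite{Jean,JP}. In dimension three, a generic crossing of the surface $\beta\wedge d\beta=0$ raises that cost only by a logarithmic factor \cite{RGM}. We shall see that, for a smooth vector field, the same crossing halves the exponent of convergence.

Throughout, smooth means $C^\infty$.

\begin{assumption}\label{ass}
$\cP\subset\R^3$ is a smooth embedded oriented loop, and $\beta$ is a smooth $1$-form near $\cP$ that is positive on the oriented tangent of $\cP$.
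\end{assumption}

Write $\beta\wedge d\beta=\lambda_\beta\,dx_1\wedge dx_2\wedge dx_3$. The \emph{order} of a zero of $\lambda_\beta$ on $\cP$ always means its order as a zero of the restriction $\lambda_\beta|_\cP$. A zero of order one is \emph{simple}.

\begin{defn}[see \cite{Martinet}]
A zero $p$ of $\lambda_\beta$ is a \emph{Martinet point} if $d\lambda_\beta$ does not vanish on $\ker\beta|_p$.
\end{defn}

Near a Martinet point the zeros of $\lambda_\beta$ form a smooth surface. The loop crosses this surface transversally at a simple zero, and touches it at a zero of even order.

\subsection{Guiding Fields and Main Problems}

Let $\theta$ be the angular coordinate of a tubular neighborhood of $\cP$, increasing along $\cP$. The following requirements are those of Problem~1 in \cite{LinYao}. They do not depend on the choice of $\theta$.

\begin{defn}
A \emph{guiding field} is a locally Lipschitz vector field $\cX$ near $\cP$, with $\beta(\cX)=0$, for which $\cP$ has a neighborhood $\cU$ with the following property. Every trajectory $\eta_t$ starting in $\cU_*=\cU\setminus\cP$ exists for all $t\ge0$ and satisfies
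\begin{equation}\label{eq:task}
\dist(\eta_t,\cP)\to0\quad\text{and}\quad\theta(\eta_t)\to+\infty\qquad\text{as }t\to\infty,
\end{equation}
where $\theta(\eta_t)$ is lifted continuously to $\R$. We call these the \emph{guided trajectories}.
\end{defn}

Suppose that $\cP$ is given by regular equations $f=g=0$. Let $\mathfrak H=f^2+g^2$, and let $\mathcal V_\beta$ be the vector field dual to $\beta$. For $\lambda_\beta\ne0$, the guiding fields of \cite{LinYao} have the form
\begin{equation}\label{eq:LY}
\cX=\bar a\,\mathcal V_\beta\times\nabla\mathfrak H+\bar b\,\mathcal V_\beta\times\big(\partial_\theta\times\nabla\mathfrak H\big).
\end{equation}
With the choice $\bar b=\mathfrak H$ made there, $-\dot{\mathfrak H}$ is comparable to $\mathfrak H^2$. The distance to $\cP$ therefore decays like $t^{-1/2}$.

\begin{problem}\label{prob1}
Can a smooth guiding field, of any form, converge faster than $t^{-1/2}$?
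\end{problem}

\begin{problem}\label{prob2}
What is the best rate when $\lambda_\beta$ has zeros on $\cP$?
\end{problem}

Problem \ref{prob2} cannot be avoided by perturbing the data, because a change of sign of $\lambda_\beta$ along $\cP$ persists under small perturbations.

\subsection{First Analysis on $\cX$ and the Main Result}

In suitable coordinates, every guiding field satisfies $|\dot\theta|\le C\dist(\cdot,\cP)^2$ (see Subsection \ref{sub:linear}). Hence
\begin{equation}\label{eq:first}
\int_0^\infty\dist(\eta_t,\cP)^2\,dt=\infty
\end{equation}
for every guided trajectory. This excludes all exponents above $1/2$. For Lipschitz fields the bound remains sharp even when $\cP$ crosses the Martinet surface.

\begin{prop}\label{prop:Lip}
Under Assumption \ref{ass}, suppose that all zeros of $\lambda_\beta$ on $\cP$ are simple and are Martinet points. For each $0<\gamma<1/2$ there is a Lipschitz guiding field, smooth off $\cP$, all of whose guided trajectories satisfy $\dist(\eta_t,\cP)\le Ct^{-\gamma}$.
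\end{prop}

The proof is in the appendix. For smooth fields the answer is different.

\begin{thm}[Main Result]\label{thm:main}
Under Assumption \ref{ass}, suppose that every zero of $\lambda_\beta$ on $\cP$ is a Martinet point, and that one of the following holds.
\begin{enumerate}
\item[(a)] There is no zero on $\cP$. Set $\nu=2$.
\item[(b)] There are zeros, $\lambda_\beta|_\cP$ does not take both signs, and the highest order of a zero is $k\in\{2,4,\dots,\infty\}$. Set $\nu=4-2/k$.
\item[(c)] There are zeros, and all of them are simple. Set $\nu=4$.
\end{enumerate}
Then there is a smooth guiding field all of whose guided trajectories satisfy
\[
\dist(\eta_t,\cP)\le Ct^{-1/\nu}.
\]
For $\gamma>1/\nu$, no guided trajectory of any smooth guiding field satisfies $\dist(\eta_t,\cP)=O(t^{-\gamma})$.
\end{thm}

Cases (a) and (c) together form an open and dense set of constraints (Remark \ref{rem:generic}). The negative half of Theorem \ref{thm:main} holds in a stronger form, with no hypothesis on the type of the zeros.

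\begin{thm}\label{thm:lower}
Under Assumption \ref{ass}, let $\eta$ be a guided trajectory of a smooth guiding field, and put $\varrho(t)=\sup_{t'\ge t}\dist(\eta_{t'},\cP)$.
\begin{enumerate}
\item[(a)] In all cases, $\limsup_{t\to\infty}t^{1/2}\dist(\eta_t,\cP)>0$.
\item[(b)] If $\lambda_\beta|_\cP$ has a zero of order at least $k$, where $2\le k<\infty$, then $\int_0^\infty\varrho^{4-2/k}dt=\infty$.
\item[(c)] If $\lambda_\beta|_\cP$ takes both signs, then $\int_0^\infty\varrho^{4}dt=\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (a) answers Problem \ref{prob1}. The rate of \eqref{eq:LY} cannot be improved even by a logarithm, although \eqref{eq:first} would allow this. Parts (b) and (c) show that the non-degeneracy assumed in \cite{LinYao} is necessary for this rate: a single zero of $\lambda_\beta$ on $\cP$, of any kind, excludes all exponents above $1/3$.
\end{rem}

\begin{rem}
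We do not determine the best exponent outside the three cases of Theorem \ref{thm:main}, for instance when the sign changes at a zero of order three. There we have only the bounds of Theorem \ref{thm:lower}. In cases (b) and (c) we do not exclude improvements by logarithmic factors.
\end{rem}

\section{Some Preparation, and Layout of the Paper}

\subsection{Coordinates Adapted to $\ker\beta$}

We use tubular coordinates $(\z,\theta)$, with $\z=(x,y)$ and $\cP=\{\z=\mathbf0\}$. The polar coordinates of $\z$ are $(r,\phi)$, so $r$ is comparable to the distance from $\cP$. We write $\z\wedge\z'=xy'-yx'$, $J\z=(-y,x)$ and $\partial_\phi=x\partial_y-y\partial_x$. The next lemma takes the parallel projection of \cite{LinYao} as the angular coordinate.

\begin{lem}\label{lem:coord}
On a thin tube, keeping $\z$ and $\theta|_\cP$ fixed, one can change $\theta$ and multiply $\beta$ by a positive function so that
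\begin{equation}\label{eq:normal}
\beta=d\theta-q(\z,\theta)\,\z\wedge d\z
\end{equation}
with $q$ smooth. Then $\beta\wedge d\beta=-\Lambda\,d\theta\wedge dx\wedge dy$, where $\Lambda=2q+r\,\partial q/\partial r$.
\end{lem}

\begin{proof}
On a thin tube $\beta(\partial_\theta)>0$. Lift the segment $t\mapsto t\z$, $0\le t\le1$, to a curve tangent to $\ker\beta$ that starts at $(\mathbf0,\theta)$, and give its endpoint the coordinates $(\z,\theta)$. This is a smooth change of coordinates. After rescaling, $\beta=d\theta-\alpha_1dx-\alpha_2dy$ with $x\alpha_1+y\alpha_2=0$. Thus $\alpha_2$ vanishes on $x=0$, so $\alpha_2=xq$ and $\alpha_1=-yq$ with $q$ smooth. The last formula follows by differentiation.
\end{proof}

Expand $q=q_0(\theta)+q_1(\z,\theta)+q_2(\z,\theta)+O(r^3)$, with $q_j$ homogeneous of degree $j$ in $\z$, and write $q_1=\g(\theta)\cdot\z$. Then
\begin{equation}\label{eq:Lambda}
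\Lambda=2q_0+3q_1+4q_2+O(r^3).
\end{equation}
So $q_0$ equals $\lambda_\beta|_\cP$ up to a nowhere vanishing factor, and a zero of $q_0$ is a Martinet point exactly when $\g\ne\mathbf0$ there. Constant linear changes of $\z$ preserve the form \eqref{eq:normal}.

\begin{rem}\label{rem:generic}
Having only simple zeros on $\cP$, all of them Martinet points, is a $C^2$-open condition on $\beta$. It is also dense. Add a small constant to $q$ so that $0$ becomes a regular value of $q_0$, and then add a small multiple of $x$. An example of case (c) is $q=\sin\theta+x$, and an example of case (b) is $q=(1-\cos\theta)^{k/2}+x$.
\end{rem}

\subsection{Prerequisites}

\subsubsection*{Homogeneous Polynomials and Stable Manifolds}

We use the classical method of Poincar\'e and Lyapunov for removing non-resonant terms. Let $A$ be a real $2\times2$ matrix with eigenvalues $\mu_1,\mu_2$. The operator $L_AP(\z)=dP_\z(A\z)$ acts on homogeneous polynomials of degree $j$ with the eigenvalues $i\mu_1+(j-i)\mu_2$, $0\le i\le j$. If $\det A>0$ and $\tr A\ge0$, then $\mu_1,\mu_2$ are either both positive or non-real conjugates. In that case \emph{$L_A$ is invertible in every odd degree}. This applies in particular to $\partial_\phi=L_J$.

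We also use the stable manifold theorem \cite{Kelley}. At a zero of a smooth vector field, let $E^s$ be the sum of the generalized eigenspaces of the linearization for the eigenvalues with negative real part. Then there is a submanifold through the zero, with tangent space $E^s$ there, whose points converge to the zero under the flow. The zero need not be hyperbolic.

\subsubsection*{Passages}

Fix a guided trajectory $\eta$. The function $\varrho$ of Theorem \ref{thm:lower} is continuous, positive and non-increasing, and it tends to zero. Along $\eta$ we have $r=O(\varrho)$.

\begin{defn}
Let $\sigma\ge0$ and $0<\delta\le1$. A \emph{passage at $\theta_0$ of width $\delta\varrho^\sigma$} is a time interval $[t_1,t_2]$ such that, for some lift of $\theta(\eta_t)$,
\[
-\delta\varrho(t)^\sigma\le\theta(\eta_t)-\theta_0\le0\qquad(t_1\le t\le t_2),
\]
with equality on the left at $t_1$ and on the right at $t_2$. We write $\varrho_1=\varrho(t_1)$, so that $\theta$ increases by $\delta\varrho_1^\sigma$ during the passage.
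\end{defn}

Passages occur arbitrarily late. Indeed, given a large $t_0$, choose the lift with $\theta(\eta_{t_0})<\theta_0-1$. Let $t_2$ be the first later time at which $\theta=\theta_0$, and let $t_1$ be the last time before $t_2$ with equality on the left. Below, only late passages are considered, constants do not depend on the passage, and $o(\cdot)$ refers to $t_1\to\infty$.

\begin{lem}\label{lem:mono}
Let $a,b,c>0$. Suppose that $h$ is absolutely continuous on $[t_1,t_2]$, with $|h|\le C\varrho^a$ and $\dot h\ge-C\varrho^b$ almost everywhere. Then
\[
\int_{t_1}^{t_2}\varrho^c|\dot h|\,dt\le2C\varrho_1^{a+c}+2C\int_{t_1}^{t_2}\varrho^{b+c}dt .
\]
\end{lem}

\begin{proof}
We have $|\dot h|\le\dot h+2C\varrho^b$. Since $\varrho^c$ is positive and non-increasing, the second mean value theorem gives $\int_{t_1}^{t_2}\varrho^c\dot h\,dt=\varrho_1^c\,(h(t')-h(t_1))$ for some $t'\in[t_1,t_2]$.
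\end{proof}

\subsection{Layout of the Paper}

Section \ref{sec:structure} studies the linear part of a guiding field along $\cP$ and proves Theorem \ref{thm:lower}(a). Section \ref{sec:zero} is the core of the paper. It shows that, if $\int\varrho^4dt<\infty$, the linear part is invertible at every zero of $\lambda_\beta$ on $\cP$. The sense in which the trajectories spiral then cannot reverse at such a point, whereas a change of sign of $\lambda_\beta$ would require a reversal. This gives the rest of Theorem \ref{thm:lower}. Section \ref{sec:construct}, whose constructions do not use the two preceding sections, builds the optimal fields and completes the proof of Theorem \ref{thm:main}.

\section{Structure of a Guiding Field along $\cP$}\label{sec:structure}

\subsection{The Linear Part}\label{sub:linear}

In the coordinates \eqref{eq:normal}, a guiding field takes the form
\begin{equation}\label{eq:system}
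\dot\z=v(\z,\theta),\qquad\dot\theta=q\;\z\wedge v .
\end{equation}
By \eqref{eq:task}, the $\omega$-limit set of a guided trajectory is $\cP$. Hence $\cP$ is invariant and $\cX$ is tangent to it, so $\cX=0$ on $\cP$ by transversality. Therefore $v=O(r)$ and $\dot\theta=O(r^2)$, which proves \eqref{eq:first}. Two further consequences of \eqref{eq:task} will be used repeatedly:
\begin{enumerate}
\item[(N1)] $v$ has no zero in $\cU_*$;
\item[(N2)] no non-constant trajectory converges to a point of $\cP$.
\end{enumerate}

For the rest of this section and in the next, $\cX$ is smooth and $\eta$ is a fixed guided trajectory. Write $v=A(\theta)\z+O(r^2)$. The linearization of $\cX$ at $(\mathbf0,\theta)$ is $\mathrm{diag}(A(\theta),0)$.

\begin{lem}\label{lem:linear}
For every $\theta_0$ we have $\tr A(\theta_0)\ge0$ and $\det A(\theta_0)\ge0$. If $\det A(\theta_0)>0$, then $\tr A(\theta_0)=0$ and the quadratic form $\z\wedge A(\theta_0)\z$ is definite.
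\end{lem}

\begin{proof}
By (N2) and the stable manifold theorem, no eigenvalue of $A(\theta_0)$ has negative real part. This gives both inequalities.

Suppose that both are strict. Then both eigenvalues have positive real part, so $L_{A(\theta_0)}Q=r^2$ for some quadratic form $Q$. Near $(\mathbf0,\theta_0)$ we get $\dot Q\ge r^2/2\ge c\dot\theta$ with $c>0$. On a passage at $\theta_0$ of small constant width $\delta$, this gives $c\delta=O(\varrho_1^2)$, which fails for late passages. So the trace vanishes. Then $A(\theta_0)$ has no real eigenvector, which means that $\z\wedge A(\theta_0)\z$ is definite.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}(a)}

Assume, for a contradiction, that $tr^2\to0$ along $\eta$.

Suppose first that some $A(\theta_0)$ is singular. Write $A(\theta_0)\z=l(\z)\e$, with $\e\ne\mathbf0$ and $l$ linear, possibly zero. Choose a quadratic form $Q$ whose derivative in the direction $\e$ is $q_0(\theta_0)\,\z\wedge\e$. Then the quadratic terms of $\dot\theta$ and $\dot Q$ agree at $\theta=\theta_0$. For each integer $n$, the function $h=\theta_0+2\pi n-\theta+Q$ therefore satisfies
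\[
|\dot h|\le K(|h|r^2+r^3),
\]
and $K$ is independent of $n$ by periodicity. Choose $t_0\ge1$ so that $Kr^2\le1/(4t)$ and $Kr^3\le t^{-3/2}$ for $t\ge t_0$. Choose $n$ so that $h(t_0)>4$. As long as $h>0$, we have $\frac{d}{dt}(t^{1/4}h)\ge-t^{-5/4}$. Hence $h$ stays positive, which contradicts $\theta\to\infty$.

Suppose now that $A$ is invertible everywhere. The form $Q=(\det A)r^2+|A\z|^2$ is positive definite, and the Cayley--Hamilton identity gives
\[
L_AQ=2(\tr A)|A\z|^2=0
\]
by Lemma \ref{lem:linear}. Since $\dot\theta=O(r^2)$, we have $\dot Q=S+O(r^4)$, where $S$ is a cubic form in $\z$ depending smoothly on $\theta$. Solve $L_AP=S$, and put $V=Q-P$. Near $\cP$, the function $V$ is comparable to $r^2$, and $|\dot V|\le KV^2$. Hence $1/V\le Kt+\mathrm{const}$ for large $t$. This contradicts $tr^2\to0$. \qed

\section{Motion near a Zero of $\beta\wedge d\beta$}\label{sec:zero}

The aim of the next two subsections is the following statement.

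\begin{prop}\label{prop:key}
If $\int_0^\infty\varrho^4dt<\infty$, then $A$ is invertible at every zero of $q_0$.
\end{prop}

We argue by contradiction. Place the zero at $o=(\mathbf0,0)$, and assume that
\begin{equation}\label{eq:hyp}
\int_0^\infty\varrho^4dt<\infty,\qquad q_0(0)=0,\qquad\det A(0)=0 .
\end{equation}
The Taylor expansion of $v$ at $o$ is
\begin{equation}\label{eq:taylor}
v=A(0)\z+\theta A'(0)\z+B(\z)+W(\z,\theta)+O\big((r+|\theta|)^4\big),
\end{equation}
where $B=(B^1,B^2)$ is homogeneous quadratic and $W$ is homogeneous cubic. If $A(0)=0$, the inequalities of Lemma \ref{lem:linear}, which hold on both sides of $\theta=0$, give $\tr A'(0)=0$ and $\det A'(0)\ge0$. So there are five cases:
\begin{enumerate}
\item $A(0)$ has eigenvalues $0$ and $\mu>0$;
\item $A(0)$ is nilpotent and nonzero;
\item $A(0)=0$, and $A'(0)$ is nilpotent and nonzero;
\item $A(0)=A'(0)=0$;
\item $A(0)=0$, and $A'(0)$ has nonzero imaginary eigenvalues.
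\end{enumerate}

\subsection{An Almost Monotone Coordinate: Cases 1--4}

In these cases we find a coordinate $G$ that hardly oscillates. The next lemma converts this into a bound on the progress along $\cP$.

\begin{lem}\label{lem:gauge}
Suppose that $q_0(0)=0$. Let $G$ be smooth near $o$, with $G=0$ on $\cP$ and $dG_o\ne0$. Then there are smooth functions $F=\theta+O(r^2)$ and $m=O(r^2+\theta^2)$ near $o$ such that $dF=m\,dG$ on $\ker\beta$.
\end{lem}

\begin{proof}
Choose a linear function $G'$ of $\z$ so that $(G',G,\theta)$ are coordinates near $o$. Let $Y,Z$ be the frame of $\ker\beta$ dual to $dG',dG$, and let $\varphi_Y,\varphi_Z$ be their flows. Define $F$ by
\[
F\big(\varphi_Y^a\circ\varphi_Z^b(\mathbf0,\theta)\big)=\theta .
\]
Then $YF=0$, so $dF=m\,dG$ on $\ker\beta$ with $m=ZF$. The function $m$ vanishes on the surface $G'=0$, and $Ym=[Y,Z]F$. The bracket $[Y,Z]$ is annihilated by $dG'$ and $dG$. At $o$ it is also annihilated by $\beta$, because $\beta\wedge d\beta$ vanishes there. So $[Y,Z]_o=0$, and $m$ vanishes to second order at $o$. Finally, along $\cP$ both $dF$ and $d\theta$ vanish on $\ker\beta$, and $F=\theta$. Hence $F-\theta=O(r^2)$.
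\end{proof}

Consider passages at $0$ of width $\varrho$. On them $r+|\theta|=O(\varrho)$ and $\dot\theta=O(\varrho^3)$.

\begin{lem}\label{lem:G}
In Cases 1--4 there is a function $G$ as in Lemma \ref{lem:gauge} such that either $h=G(\eta_t)$ or $h=|G(\eta_t)|$ satisfies $\dot h\ge-C\varrho^3$ almost everywhere on all late passages of width $\varrho$.
\end{lem}

\begin{proof}
In each case we begin with a linear change of $\z$.

\emph{Case 1.} Take $A(0)\z=(0,\mu y)$. Then $\dot x=O(\varrho^2)$ and $\dot y=\mu y+Q(x,y,\theta)+O(\varrho^3)$, where $Q$ is a quadratic form vanishing on $\cP$. For $G=y+Q(x,0,\theta)/\mu$ we get
\[
\dot G=\mu G+O(\varrho|y|+\varrho^3)=\mu G+O(\varrho|G|+\varrho^3).
\]
Hence $h=|G|$ has the required property.

\emph{Case 2.} Take $A(0)\z=(y,0)$. If $a_{21}$ is the lower left entry of $A'(0)$, then $\det A(\theta)=-a_{21}\theta+O(\theta^2)$. So $a_{21}=0$ by Lemma \ref{lem:linear}, and
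\[
\dot x=y+O(\varrho^2),\qquad\dot y=cx^2+y\,l(x,y,\theta)+O(\varrho^3)
\]
with $c\in\R$ and $l$ linear. Let $N=\int_0^xl(x',y,\theta)\,dx'$. The derivative of $y-N$ is $cx^2+O(\varrho^3)$. We take $G=\pm(y-N)$, according to the sign of $c$.

\emph{Case 3.} Take $A'(0)\z=(y,0)$. Suppose that $B^2$ is indefinite. It then vanishes on two distinct lines, so $\xi\mapsto B^2(\xi,1)$ has a simple zero. Substituting $(x,y,\theta)=(s\xi,s,s\zeta)$, we obtain the smooth map
\[
s^{-2}v=\big(\zeta+B^1(\xi,1),\;B^2(\xi,1)\big)+O(s).
\]
At $s=0$ it has a nondegenerate zero in $(\xi,\zeta)$. By the implicit function theorem it has a zero for every small $s\neq0$, contrary to (N1). So $B^2$ is semidefinite. Since $\dot y=B^2+O(\varrho^3)$, one of $G=\pm y$ will do.

\emph{Case 4.} The cubic form $\z\wedge B(\z)$ vanishes on some line. So there is $\e\ne\mathbf0$ with $B(\e)=-\mu\e$. Replacing $\e$ by $-\e$ if necessary, we have $\mu\ge0$, and we take $\e=(1,0)$.

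Suppose that $\mu>0$. Substitute $(x,y,\theta)=(s,s\xi,s\zeta)$ in \eqref{eq:system} and divide the vector field by $s$. The result is a smooth field that vanishes at $s=\xi=\zeta=0$ and has $s$-component $s\,(-\mu+O(|s|+|\xi|))$. The covector $ds$ is a left eigenvector of its linearization with eigenvalue $-\mu$, so $ds$ does not vanish on $E^s$. The stable manifold therefore meets the invariant region $s>0$. This yields a non-constant trajectory of $\cX$ converging to $o$, contrary to (N2).

Thus $B(\e)=\mathbf0$, and $B(\z)=y\,M\z$ for some matrix $M$. If $M$ is invertible, choose a linear $G$ with $G(M\z)=y$. Otherwise choose a linear $G\ne0$ with $G(M\z)=0$. In both situations $\dot G=G(B(\z))+O(\varrho^3)$ and $G(B(\z))\ge0$.
\end{proof}

Since $|\dot h|=|\dot G|$ almost everywhere, Lemmas \ref{lem:mono}, \ref{lem:gauge} and \ref{lem:G} bound the increase of $\theta$ during a passage:
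\[
\varrho_1\le C\varrho_1^2+C\int_{t_1}^{t_2}\varrho^2|\dot G|\,dt\le C'\varrho_1^2+C'\varrho_1\int_{t_1}^\infty\varrho^4dt=o(\varrho_1).
\]
This is impossible, so Cases 1--4 do not occur under \eqref{eq:hyp}.

\subsection{Reversal of the Rotation: Case 5}

After a linear change of $\z$ and a constant rescaling of time, we have $A(0)=0$ and $A'(0)=J$. Here the rotation reverses across a surface. Property (N1) on that surface restricts the Taylor coefficients of $v$.

\begin{lem}\label{lem:flip}
There is a linear function $l$ such that $B(\z)=l(\z)J\z$, and the quartic form $\Pi(\z)=\z\cdot W(\z,-l(\z))$ does not take both signs.
\end{lem}

\begin{proof}
The angular velocity
\[
r^{-2}\,\z\wedge v=\theta+r^{-2}\,\z\wedge B(\z)+O(r^2+\theta^2)
\]
is a smooth function of $(r,\phi,\theta)$ up to $r=0$. By the implicit function theorem, it vanishes on a graph $\theta=\vartheta(r,\phi)=O(r)$. By (N1), the function $\z\cdot v$ has no zero on the connected part $r>0$ of this graph, so it has a constant sign there.

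On the graph, $\z\cdot v=\z\cdot B(\z)+O(r^4)$. A nonzero cubic form takes both signs, so $\z\cdot B\equiv0$, that is, $B=lJ\z$ with $l$ linear. It follows that $\vartheta=-l(\z)+O(r^2)$, and that $\z\cdot v=\Pi(\z)+O(r^5)$ on the graph. This gives the last assertion.
\end{proof}

Now consider passages at $0$ of width $\varrho^2$. On them, \eqref{eq:system} and \eqref{eq:taylor} give
\begin{equation}\label{eq:sizes}
v=lJ\z+O(\varrho^3),\qquad\z\cdot v=\z\cdot W(\z,0)+O(\varrho^5),\qquad\dot\theta=O(\varrho^4).
\end{equation}
We construct two almost monotone functions. First, choose a linear $G\ne0$, with $G(J\z)=l(\z)$ if $l\neq0$. Then $\dot G=l^2+O(\varrho^3)$. Second, by the definition of $\Pi$ we can write $\z\cdot W(\z,0)=\Pi+lS$ with a cubic form $S$. Let $P$ be the cubic form with $\partial_\phi P=S$, and set $H=r^2/2-P$. By \eqref{eq:sizes}, $\dot H=\Pi+O(\varrho^5)$. Applying Lemma \ref{lem:mono} to $G$ and to one of $\pm H$, we obtain
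\begin{equation}\label{eq:two}
\int_{t_1}^{t_2}\big(\varrho^3|\dot G|+\varrho|\dot H|\big)dt\le C\varrho_1^3+C\int_{t_1}^{t_2}\varrho^6dt .
\end{equation}

It remains to express $\dot\theta$ through $\dot G$ and $\dot H$. With $q_1,q_2$ evaluated at $\theta=0$, we have
\[
\dot\theta=\big(q_1+q_2+q_0'(0)\theta\big)\,\z\wedge\dot\z+O(\varrho^6).
\]
Let $\psi$ be the linear function with $\partial_\phi\psi=q_1$. Since $\z\wedge d\z=r^2d\phi$,
\[
q_1\,\z\wedge d\z=d(r^2\psi)-3\psi\,r\,dr=d(r^2\psi)-3\psi\,dH-3\psi\,dP .
\]
Give $x,y$ weight $1$ and $\theta$ weight $2$. The form
\[
\omega=\big(q_2+q_0'(0)\theta\big)\,\z\wedge d\z-3\psi\,dP
\]
is a combination of $dx$ and $dy$ with polynomial coefficients of weight $3$. Complete $G$ to linear coordinates $(G',G)$ on the plane, and integrate the coefficient of $dG'$ with respect to $G'$. This gives
\[
\omega=dN-(\partial_\theta N)\,d\theta+m\,dG,
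\]
with polynomials $N$ of weight $4$ and $m$ of weight $3$. By \eqref{eq:sizes}, $(\partial_\theta N)\dot\theta=O(\varrho^6)$. Therefore
\[
\frac{d}{dt}\big(\theta-r^2\psi-N\big)=-3\psi\dot H+m\dot G+O(\varrho^6).
\]
Integrating over the passage and using \eqref{eq:two}, we find
\[
\varrho_1^2\le C\varrho_1^3+C\varrho_1^2\int_{t_1}^\infty\varrho^4dt=o(\varrho_1^2).
\]
This excludes Case 5, and proves Proposition \ref{prop:key}. \qed

\subsection{Proof for Theorem \ref{thm:lower}(b) and (c)}

If either conclusion fails, then $\int_0^\infty\varrho^4dt<\infty$, so we assume this. Let $\theta_0$ be a zero of $q_0$. By Proposition \ref{prop:key}, $A$ is invertible on an open interval $I\ni\theta_0$. By Lemma \ref{lem:linear}, the form $\z\wedge A\z$ is definite on $I$, with a constant sign $\varsigma\in\{\pm1\}$. Choose a cubic form $P$ in $\z$, smooth in $\theta\in I$, such that $L_AP$ is the cubic part of $\dot\theta$. After shrinking $I$, we have
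\begin{equation}\label{eq:elliptic}
\frac{d}{dt}(\theta-P)=q_0(\theta)\,\z\wedge A(\theta)\z+O(r^4)\qquad(\theta\in I).
\end{equation}

For (b), let $\theta_0$ have order at least $k$, and put $\sigma=2/k$. On a passage at $\theta_0$ of width $\varrho^\sigma$ we have $q_0=O(\varrho^2)$. So \eqref{eq:elliptic} gives
\[
\varrho_1^\sigma\le C\varrho_1^3+C\varrho_1^\sigma\int_{t_1}^\infty\varrho^{4-\sigma}dt .
\]
Since $t_1$ can be arbitrarily large, the integral diverges.

For (c), suppose that $\varsigma q_0\le0$ on some interval $[\theta_1-\delta,\theta_1]\subset I$. On a passage at $\theta_1$ of width $\delta$, equation \eqref{eq:elliptic} would give
\[
\delta\le C\varrho_1^3+C\int_{t_1}^\infty\varrho^4dt=o(1).
\]
Hence $\varsigma q_0>0$ on a dense subset of $I$. Thus every point of the circle has a neighborhood in which one of the open sets $\{q_0>0\}$ and $\{q_0<0\}$ is dense. It follows that the closure of $\{q_0>0\}$ is open, so it is empty or the whole circle. Then $q_0$ does not take both signs, contrary to the hypothesis. \qed

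\section{Path-Following on $\R^3$ with the Best Exponent}\label{sec:construct}

As in \cite{LinYao}, we combine the horizontal lifts of the rotation field and the radial field:
\[
\bar\partial_\phi=\partial_\phi+qr^2\partial_\theta,\qquad\bar\partial_r=x\partial_x+y\partial_y .
\]
They satisfy $\bar\partial_\phi r=0$ and $\bar\partial_rr=r$. The additional step is to move the center of the circle of radius $r$ by an amount of order $r^2$. At a Martinet point, this lets us choose the sign of its holonomy.

\subsection{Displacing the Circles}

\begin{lem}\label{lem:shift}
Suppose that all zeros of $q_0$ are Martinet points. Let $\chi$ be a smooth function on the circle that is nonzero at these zeros. Then the coordinates \eqref{eq:normal} can be changed, without changing $q_0$, so that $\chi(\theta)q_2(\cdot,\theta)$ is positive definite at every zero of $q_0$.
\end{lem}

\begin{proof}
Substitute $\z=\tilde\z+|\tilde\z|^2\w(\theta)$, where $\w=K\chi\g$ and $K>0$. Apply Lemma \ref{lem:coord} to obtain coordinates $(\tilde\z,\tilde\theta)$. Along the lift of a unit speed ray in $\tilde\z$ we have $\z\wedge\dot\z=O(r^2)$, so $\theta=\tilde\theta+O(r^3)$. Hence $\beta(\partial_{\tilde\theta})=1+O(r^3)$, and the Jacobian of $(\tilde\z,\tilde\theta)\mapsto(\z,\theta)$ is $1+2\w\cdot\tilde\z+O(r^2)$. Comparing the two expressions for $\beta\wedge d\beta$ gives
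\[
\tilde\Lambda=\big(1+2\w\cdot\tilde\z+O(r^2)\big)\Lambda .
\]
By \eqref{eq:Lambda}, $\tilde q_0=q_0$, and at a zero of $q_0$ we have
\[
4\tilde q_2(\tilde\z)=4q_2(\tilde\z)+3K\chi\big(|\g|^2|\tilde\z|^2+2(\g\cdot\tilde\z)^2\big).
\]
The zero set is compact and $\chi\g\ne\mathbf0$ on it, so a large $K$ suffices.
\end{proof}

Let $\bar q(\theta)$ be the mean of $q_2(\cdot,\theta)$ over the unit circle. Choose a sum $\psi$ of a linear and a quadratic form in $\z$, smooth in $\theta$, with $\partial_\phi\psi=q_1+q_2-\bar qr^2$. Define the smooth functions
\[
F=\theta-r^2\psi,\qquad u=q-\bar\partial_\phi\psi .
\]
Then $F=\theta+O(r^3)$, and
\begin{equation}\label{eq:avg}
\bar\partial_\phi F=r^2u,\qquad\bar\partial_rF=O(r^3),\qquad u=q_0(F)+\bar q(F)r^2+O(r^3).
\end{equation}
The circling condition in \eqref{eq:task} is equivalent to $F\to\infty$. For the fields below $r$ decreases, so every thin tube $\{r\le\delta\}$ is forward invariant.

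\subsection{Construction without a Change of Sign}\label{sub:ab}

Consider cases (a) and (b) of Theorem \ref{thm:main}. Replacing $y$ by $-y$ if necessary, we have $q_0\ge0$. Apply Lemma \ref{lem:shift} with $\chi=1$. Then $\bar q>0$ near the zeros of $q_0$, so on a thin tube
\[
u\ge c\,(q_0(F)+r^2)
\]
with $c>0$. Define
\begin{equation}\label{eq:Xab}
\cX=\bar\partial_\phi-r^2u\,\bar\partial_r .
\end{equation}
Along a trajectory with initial radius $r_0>0$, put $\tau=\log(r_0/r)$. Then $\dot\tau=r^2u\ge cr^4$, so $r\to0$ and $\tau\to\infty$. By \eqref{eq:avg}, $dF/d\tau=1+O(r^3)$, which lies in $[\frac12,2]$ on a thin tube. Hence $F\to\infty$, and $\cX$ is a smooth guiding field.

While $\tau$ increases by $1$, the radius changes by the factor $e$, and $F$ increases by at most $2$. The time this takes is therefore at most
\[
\frac{C}{r^2}\int_0^{2\pi}\frac{d\theta}{q_0(\theta)+r^2}\le C'r^{-\nu}.
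\]
Indeed, the integral is bounded in case (a), and it is always $O(r^{-2})$. If $k<\infty$, there are finitely many zeros, and comparison with $\int_\R d\theta/(\theta^k+r^2)$ shows that it is $O(r^{2/k-2})$. Summing a geometric series gives $t\le C''r(\eta_t)^{-\nu}$, with $C''$ independent of the trajectory.

\subsection{Construction across the Martinet Surface}\label{sub:c}

Consider case (c). Apply Lemma \ref{lem:shift} with $\chi=-q_0'$. At each of the finitely many zeros of $q_0$, set
\[
\kappa=q_0'\neq0,\qquad\xi_0=-\bar q/\kappa>0 .
\]
Fix $\varepsilon>0$ smaller than all the numbers $2\kappa^2\xi_0$, and define
\begin{equation}\label{eq:Xc}
\cX=u\,\bar\partial_\phi-\varepsilon r^4\,\bar\partial_r .
\end{equation}
Then $r^{-4}=r_0^{-4}+4\varepsilon t$ along each trajectory off $\cP$, so $r\le(4\varepsilon t)^{-1/4}$. It remains to prove that $F\to\infty$.

The time variable $\tau=\int_0^tr^4dt'$ tends to infinity, and \eqref{eq:avg} gives
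\begin{equation}\label{eq:Ftau}
\frac{dF}{d\tau}=\frac{u^2}{r^2}+O(r^3),\qquad\frac{dr}{d\tau}=-\varepsilon r .
\end{equation}
Place one of the zeros at $F=0$, and put $\xi=F/r^2$. By \eqref{eq:avg},
\[
u/r^2=\kappa(\xi-\xi_0)+O\big((|F|+r)(1+|\xi|)\big),
\]
and therefore
\[
\frac{d\xi}{d\tau}=\kappa^2(\xi-\xi_0)^2+2\varepsilon\xi+O\big((|F|+r)(1+\xi^2)\big).
\]
The quadratic polynomial on the right has minimum $2\varepsilon\xi_0-\varepsilon^2/\kappa^2>0$. So there are $c,\delta_0>0$ such that, on a thin tube,
\[
\frac{d\xi}{d\tau}\ge c\,(1+\xi^2)\qquad\text{in the zone }|F|\le\delta_0 .
\]
A trajectory can stay in this zone for a $\tau$-time of at most $\pi/c$.

Choose disjoint zones of this kind around all the zeros. Outside their interiors, $|u|$ is bounded below on a thin tube. By \eqref{eq:Ftau}, we then have $dF/d\tau\ge1$ there, after thinning the tube once more. Thus a trajectory leaves each zone through its upper boundary, and then reaches the next zone. Hence $F\to\infty$.

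\subsection{Proof for Theorem \ref{thm:main}}

The fields \eqref{eq:Xab} and \eqref{eq:Xc} are smooth guiding fields with $\dist(\eta_t,\cP)\le Ct^{-1/\nu}$.

Conversely, suppose that a guided trajectory of a smooth guiding field has $\dist(\eta_t,\cP)=O(t^{-\gamma})$ with $\gamma>1/\nu$. Then also $\varrho=O(t^{-\gamma})$. In case (a) this contradicts Theorem \ref{thm:lower}(a). In case (b) it contradicts Theorem \ref{thm:lower}(b); when $k=\infty$, we apply that statement with a finite $k'$ such that $\gamma(4-2/k')>1$. In case (c), the function $\lambda_\beta|_\cP$ changes sign at a simple zero, so it contradicts Theorem \ref{thm:lower}(c). \qed

\section*{Appendix}

\subsection*{Proof for Proposition \ref{prop:Lip}}

We follow Subsection \ref{sub:c}, but displace the circles by an amount proportional to their radius. Start from \eqref{eq:normal}. Choose a smooth $\w(\theta)$ with $|\w|\le1/2$ and with $q_0'\,\g\cdot\w<0$ at each zero of $q_0$. Define new coordinates $(s,\phi,\theta)$ off $\cP$ by
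\[
\z=s\,\big(\e_\phi+\w(\theta)\big),\qquad\e_\phi=(\cos\phi,\sin\phi).
\]
Then $s$ is comparable to $r$. Call a function \emph{regular} if it is smooth in $(s,\phi,\theta)$ up to $s=0$. We have
\[
\z\wedge d\z=s^2\big((1+\w\cdot\e_\phi)\,d\phi+(\e_\phi+\w)\wedge\w'\,d\theta\big).
\]
So $\ker\beta$ is spanned by $E=s\partial_s$ and $R=\partial_\phi+s^2\hat q\,\partial_\theta$, where $\hat q$ is regular and
\[
\hat q=(1+\w\cdot\e_\phi)\big(q_0+s\,\g\cdot(\e_\phi+\w)\big)+O(s^2).
\]
The mean of $\hat q$ over $\phi$ is $q_0+\bar qs+O(s^2)$, where now $\bar q=\frac32\,\g\cdot\w$. Choose a regular $\psi$ such that $\hat q-\partial_\phi\psi$ equals this mean. Put $F=\theta-s^2\psi$ and $u=\hat q-R\psi$. Then
\[
RF=s^2u,\qquad EF=O(s^2),\qquad u=q_0(F)+\bar q(F)s+O(s^2).
\]
Let $\varepsilon=1/\gamma-2>0$, and define
\[
\cX=\frac{u}{\sqrt{u^2+s^2}}\,R-s^{2+\varepsilon}E\quad\text{off }\cP,\qquad\cX=0\quad\text{on }\cP .
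\]

\emph{Lipschitz continuity.} In the coordinates $(\z,\theta)$, the gradient of $s$ is bounded, and that of a regular function is $O(1/s)$. The components of $R$ and $E$, and also $u-q_0(\theta)$, are $s$ times regular functions, so they have bounded gradients. The coefficient $u/\sqrt{u^2+s^2}$ is then bounded, with gradient $O(1/s)$. Hence $\cX=O(s)$, and $\cX$ has bounded derivative off $\cP$. So it is Lipschitz.

\emph{Convergence.} Since $\dot s=-s^{3+\varepsilon}$, we have $s\le Ct^{-\gamma}$. The variable $\tau=\int_0^ts^{2+\varepsilon}dt'$ tends to infinity, and $ds/d\tau=-s$.

\emph{Circling.} We have
\[
\frac{dF}{d\tau}=\frac{s^{-\varepsilon}u^2}{\sqrt{u^2+s^2}}+O(s^2).
\]
On a thin tube, this is at least $1$ outside any fixed open zones around the zeros. Near a zero, placed at $F=0$, put $\xi=F/s$, $\kappa=q_0'(0)$ and $\xi_0=-\bar q(0)/\kappa>0$. Then
\[
\frac{d\xi}{d\tau}=\frac{s^{-\varepsilon}U^2}{\sqrt{1+U^2}}+\xi+O(s),\qquad U=\frac us=\kappa(\xi-\xi_0)+O\big((|F|+s)(1+|\xi|)\big).
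\]
Take the zone narrow and the tube thin. If $|\xi-\xi_0|\le\xi_0/2$, then $d\xi/d\tau\ge\xi_0/4$. Otherwise $|U|\ge c(1+|\xi|)$, and so $d\xi/d\tau\ge c's^{-\varepsilon}(1+|\xi|)$. Since $s(1+|\xi|)=s+|F|\le1$, in both situations
\[
\frac{d\xi}{d\tau}\ge c''(1+|\xi|)^{1+\varepsilon}.
\]
The reciprocal of the right-hand side is integrable over $\R$. So a trajectory leaves each zone within a bounded $\tau$-time, and it does so through the upper boundary. Hence $F\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem{Brockett} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{Goncalves} V.~M. Gon\c{c}alves, L.~C.~A. Pimenta, C.~A. Maia, B.~C.~O. Dutra, and G.~A.~S. Pereira. Vector fields for robot navigation along time-varying curves in $n$-dimensions. \emph{IEEE Trans. Robotics}, 26, 2010.

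\bibitem{Jean} F.~Jean. Complexity of nonholonomic motion planning. \emph{Internat. J. Control}, 74(8):776--782, 2001.

\bibitem{JP} F.~Jean and D.~Prandi. Complexity of control-affine motion planning. arXiv:1309.2571.

\bibitem{Kelley} A.~Kelley. The stable, center-stable, center, center-unstable, unstable manifolds. \emph{J. Differential Equations}, 3, 1967.

\bibitem{Kvalheim} M.~D. Kvalheim. Obstructions to asymptotic stabilization. \emph{SIAM J. Control Optim.}, 61(2):536--542, 2023.

\bibitem{LinYao} B.~Lin and W.~Yao. Structure of motion under constraints and non-holonomic path-following on $\R^3$. arXiv preprint, April 2026.

\bibitem{Martinet} J.~Martinet. Sur les singularit\'es des formes diff\'erentielles. \emph{Ann. Inst. Fourier}, 20, 1970.

\bibitem{MM} R.~T. M'Closkey and R.~M. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. \emph{IEEE Trans. Automat. Control}, 42, 1997.

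\bibitem{RT} L.~Rifford and E.~Tr\'elat. On the stabilization problem for nonholonomic distributions. \emph{J. Eur. Math. Soc.}, 11:223--255, 2009.

\bibitem{RGM} C.~Romero-Mel\'endez, J.-P. Gauthier, and F.~Monroy-P\'erez. On complexity and motion planning for co-rank one sub-Riemannian metrics. \emph{ESAIM Control Optim. Calc. Var.}, 10, 2004.

\bibitem{YaoCao} W.~Yao and M.~Cao. Path following control in 3D using a vector field. \emph{Automatica}, 117, 2020.

\end{thebibliography}

\end{document}
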